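# On the Wiener disorder problem with arbitrary observable shocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Wiener process acquires a drift at an unobservable time, and this disorder is triggered by observable shocks. Sezer (2010) proved that a threshold rule minimizes the linear Bayes risk when the shocks are Poisson and equally dangerous, and obtained the threshold as the limit of an infinite iteration. We allow the shocks an arbitrary law, which may itself change at the disorder time. We prove that there is exactly one Bayes rule, and that it compares the posterior probability with a threshold determined by the shock history. The minimal risk satisfies a sharp second-derivative bound that does not depend on the shock model. This gives smooth fit, a sharp bound on the distance of any rule from the optimal one, and a nonrandomized solution of the variational formulation at every false alarm level. For Poisson shocks with random strengths bounded away from zero, including Sezer's model, we express the threshold equation, the Bayes risk, the false alarm probability and the delay by finitely many integrals of elementary functions.

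*AMS subject classifications.* Primary 62L10; secondary 62L15, 62C10, 60G40.

*Key words.* Sequential change detection, observable shocks, optimal stopping, smooth fit, stability.

## 1. Introduction

Consider a system that is monitored through a Wiener process $X$ and is hit by observable shocks at times $T_1<T_2<\cdots$. The system is already out of order at time zero with probability $\pi$. If it is intact when the $n$th shock arrives, that shock breaks it with an observable probability $p_n$. The disorder time $\Theta$ is hidden, and from $\Theta$ onward $X$ has drift $\mu\neq0$. Given $c>0$, we look for a stopping time of the observations that minimizes the Bayes risk
$$R(\tau):=\mathbb P\{\tau<\Theta\}+c\,\mathbb E(\tau-\Theta)^+ .\tag{1.1}$$
We also treat the variational formulation, where the expected delay is minimized subject to $\mathbb P\{\tau<\Theta\}\le\alpha$.

Shiryaev [13] solved both problems for an exponential prior without shocks. A finite horizon is treated in [7], and additional compound Poisson sources in [2]. Observable shocks were introduced in a non-Bayesian setting by Moustakides [10]. The work closest to ours is Sezer [12], where the $T_n$ are Poisson arrivals and $p_n\equiv p$. Its main result (Proposition 4.1) states that it is optimal to stop when the posterior probability reaches a constant level. This level and the minimal risk are limits of the solutions of an infinite sequence of free-boundary problems. The variational formulation is solved there for the same model.

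Several other works go beyond constant hazard rates. Zhitlukhin and Shiryaev [14] formulate disorder problems on general filtered spaces. Ekström and Vaicenavicius [5] allow deterministic time-dependent hazard rates and study monotonicity and robustness of the risk. Ernst and Mei [6] obtain smooth fit and a boundary equation in an observed two-state Markov environment. Asymptotically optimal rules for general models are given in [1].

The applications that motivate [12] are earthquakes and financial events. Such shocks cluster, differ in size, and are sometimes scheduled. We therefore assume no Markov property, no stationarity and no intensity for the shocks, and we let their law react to the disorder. The usual route to smooth fit, through probabilistic regularity of the stopping boundary of a Markov process [3, 6], is then unavailable. We use instead an inequality that is preserved by every step of dynamic programming.

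Theorem 4.1 shows that, for every shock model, there is a unique Bayes rule $\tau^*$, that it is a threshold rule, and that the minimal risk $V$ is continuously differentiable with
$$-\frac{2c}{\mu^2\pi(1-\pi)^2}\le V''(\pi)\le0\qquad\text{for a.e. }\pi\in(0,1).$$
For $\pi>0$, it also gives a sharp stability inequality, which places every $\varepsilon$-optimal rule within $O(\sqrt\varepsilon)$ of $\tau^*$. The constants do not depend on the shock model. To our knowledge, this inequality is new even in the models of [12] and [13]. Theorem 5.1 solves the variational formulation in the same generality. For general shocks the threshold is the limit of a recursion. For Poisson shocks, Theorem 6.1 replaces the iterations of [12] by finite formulas.

Several of our tools are borrowed. The reference measure is used as in [2, 12]. Concavity in the prior, the martingale description of optimal stopping times and the Lagrange multiplier argument are classical [11, 13]. Section 6 combines the separation of jumps from diffusion in [2, 12] with the method of steps for delay equations. Its kernel is an analogue of the scale function of a Lévy process with one-sided jumps [9]; see [8] for a use of scale functions in the analysis of CUSUM.

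Section 2 sets up the model, and Section 3 studies the dynamic programming operator. Sections 4 and 5 solve the two formulations. Section 6 treats Poisson shocks and proves sharpness. Two technical derivations are placed in the appendices.

## 2. Problem description

Under a reference probability $\mathbb P_0$, let $\mathbb G=\{\mathcal G_t\}$ be a right-continuous filtration, called the *shock history*. Let $X$ be a Wiener process and $\xi$ a uniform variable on $(0,1)$, with $\mathcal G_\infty$, $X$ and $\xi$ independent. The observation filtration $\mathbb F$ is the right-continuous filtration generated by $\mathbb G$ and $X$. A *shock model* consists of two càdlàg $\mathbb G$-adapted processes:

- a nonincreasing process $\bar S$ with $\bar S_0=1$ and $\bar S_\infty:=\lim_{t\to\infty}\bar S_t=0$;
- a strictly positive $(\mathbb P_0,\mathbb G)$-martingale $M$ with $M_0=1$.

The first is the probability of surviving the shocks seen so far. The second is the likelihood ratio between the post-disorder and pre-disorder laws of the shock history. For $\pi\in[0,1)$, put
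$$S:=(1-\pi)\bar S,\qquad F:=1-S,\qquad \Theta:=\inf\{t:F_t\ge\xi\},$$
$$I:=\mu^2/2,\qquad \kappa:=c/I,\qquad L_t:=e^{\mu X_t-It},\qquad \Lambda:=LM .$$
We assume that the true probability $\mathbb P$ has $\mathbb P_0$-density
$$1_{\{\Theta>t\}}+1_{\{\Theta\le t\}}\Lambda_t/\Lambda_\Theta\qquad\text{on }\mathcal F_t\vee\sigma(\xi),\quad t\ge0.\tag{2.1}$$

**Remark 2.1.** The system in Section 1 corresponds to $\bar S_t=\prod_{T_n\le t}(1-p_n)$. The times and strengths may have any joint law for which this product tends to zero. Renewal, Hawkes, Markov-modulated and scheduled shocks are thus covered, as is any prior on the index of the damaging shock. The model of [12] has Poisson times, $p_n\equiv p$ and $M\equiv1$. A nontrivial $M$ describes, for example, shocks that become more frequent after the disorder, or additional sensors.

With $F_{0-}:=0$, define
$$\Psi_t:=\int_{[0,t]}\frac{\Lambda_t}{\Lambda_s}\,dF_s,\qquad C_t:=S_t+c\int_0^t\Psi_s\,ds .$$
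The process $\Psi$ is right-continuous, and $\Psi_t>0$ if and only if $F_t>0$. Appendix A shows that
$$\Pi_t:=\mathbb P\{\Theta\le t\mid\mathcal F_t\}=\frac{\Psi_t}{\Psi_t+S_t},$$
and that every $\mathbb F$-stopping time $\tau\le\infty$ satisfies
$$\mathsf{FA}(\tau):=\mathbb P\{\tau<\Theta\}=\mathbb E_0S_\tau,\qquad \mathsf D(\tau):=\mathbb E(\tau-\Theta)^+=\mathbb E_0\int_0^\tau\Psi_t\,dt.\tag{2.2}$$
Hence $R(\tau)=\mathbb E_0C_\tau$. We write $V=V(\pi):=\inf_\tau R(\tau)$.

The measures $\mathbb P$ and $\mathbb P_0$ are equivalent on each $\mathcal F_t$. Two stopping times therefore agree $\mathbb P$-a.s. if and only if they agree $\mathbb P_0$-a.s., and we identify such times. In the proofs we work under $\mathbb P_0$ and augment the filtrations by its null sets. This is harmless, since every stopping time of the augmented filtration is a.s. equal to one of the original filtration.

We also need the problem restarted at a bounded $\mathbb G$-stopping time $\sigma$ from an integrable $\mathcal F_\sigma$-measurable $Y\ge0$. For $t\ge\sigma$ and $\mathbb F$-stopping times $\tau\ge\sigma$, let
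$$\Psi^{\sigma,Y}_t:=Y\frac{\Lambda_t}{\Lambda_\sigma}+\int_{(\sigma,t]}\frac{\Lambda_t}{\Lambda_s}\,dF_s,\qquad
\Gamma_\sigma(Y,\tau):=\mathbb E_0\Big[S_\tau-S_\sigma+c\int_\sigma^\tau\Psi_t^{\sigma,Y}dt\,\Big|\,\mathcal F_\sigma\Big].$$
Then $\Psi^{\sigma,\Psi_\sigma}=\Psi$ after $\sigma$, and $\Psi^{\sigma,Y}-F$ is a martingale after $\sigma$ (Appendix A). The dependence on $Y$ is affine:
$$\Gamma_\sigma(Y,\tau)=\Gamma_\sigma(0,\tau)+cY d_\sigma(\tau),\qquad d_\sigma(\tau):=\mathbb E_0\Big[\int_\sigma^\tau\frac{\Lambda_t}{\Lambda_\sigma}\,dt\,\Big|\,\mathcal F_\sigma\Big].\tag{2.3}$$

## 3. Dynamic programming operator

### 3.1. An invariant class of functions

Let $\mathcal C$ be the set of bounded, continuous, concave and nondecreasing functions $u:[0,\infty)\to(-\infty,0]$. For $\delta>0$, define
$$Q_tu(y):=\mathbb E_0u(yL_t),\qquad \mathcal T_\delta u(y):=\min\{0,\;c\delta y+Q_\delta u(y)\},$$
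$$\mathcal C_\delta:=\{u\in\mathcal C:\ u(y)-Q_\delta u(y)\le c\delta y\text{ for all }y\ge0\}.$$
Membership in $\mathcal C_\delta$ says that observing $X$ for $\delta$ more time units, with the shocks frozen, is worth no more than it costs. The key fact is that a shock cannot destroy this property.

**Lemma 3.1.** *Let $u\in\mathcal C_\delta$.*

*(i) If $\ell>0$, $a\ge0$ and $v(y):=u(\ell y+a)$, then $v(y)-Q_\delta v(y)\le c\delta\ell y$.*

*(ii) $\mathcal T_\delta u\in\mathcal C_\delta$.*

*(iii) $u(y)-Q_{j\delta}u(y)\le cj\delta y$ for all $j\in\mathbb N$.*

*Proof.* (i) The case $y=0$ is trivial. Otherwise put $z=\ell y+a$ and $\theta=\ell y/z\in(0,1]$. Then $\ell yL_\delta+a=\theta zL_\delta+(1-\theta)z$, and concavity gives
$$Q_\delta v(y)\ge\theta Q_\delta u(z)+(1-\theta)u(z)\ge u(z)-c\delta\theta z=v(y)-c\delta\ell y .$$

(ii) Clearly $\mathcal T_\delta u\in\mathcal C$. Since $u\le0$ and $u\in\mathcal C_\delta$, we have $u\le\mathcal T_\delta u$. Therefore
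$$\mathcal T_\delta u(y)\le c\delta y+Q_\delta u(y)\le c\delta y+Q_\delta\mathcal T_\delta u(y).$$

(iii) Apply $Q_{i\delta}$ to the defining inequality, use $\mathbb E_0L_t=1$, and sum over $0\le i<j$. ∎

From now on, $\chi(x):=e^x-1-x$.

**Lemma 3.2.** *Suppose that $u\in\mathcal C$ and $u(y)-Q_tu(y)\le cty$ for all $y\ge0$ and all dyadic $t>0$. Then $u$ has a locally Lipschitz derivative on $(0,\infty)$, and*
$$-\kappa/y\le u''(y)\le0\quad\text{a.e.}\tag{3.1}$$
*If an affine function $l$ of slope $\beta$ satisfies $l\ge u$, then*
$$l(y)-u(y)\ge\kappa y\,\chi\Big(\frac{u'(y)-\beta}{\kappa}\Big),\qquad y>0.\tag{3.2}$$

*Proof.* Let $u_\varepsilon(y)$ be the average of $u(ye^s)$ with respect to a smooth probability density supported in $|s|\le\varepsilon$. Then $u_\varepsilon-Q_tu_\varepsilon\le ce^\varepsilon ty$, and $x\mapsto u_\varepsilon(e^x)$ has bounded derivatives of all orders. Dividing by $t$ and letting $t\downarrow0$ gives $-Iy^2u_\varepsilon''(y)\le ce^\varepsilon y$. Thus $u_\varepsilon(y)+\kappa e^\varepsilon y\log y$ is convex. Letting $\varepsilon\downarrow0$ shows that $u(y)+\kappa y\log y$ is convex. Together with the concavity of $u$, this proves the first assertion.

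The same convexity yields, for $y,z>0$,
$$l(y)+\beta(z-y)\ge u(z)\ge u(y)+u'(y)(z-y)-\kappa\,[z\log(z/y)-z+y].$$
The choice $z=y\exp\{(u'(y)-\beta)/\kappa\}$ gives (3.2). ∎

### 3.2. Successive approximations

Fix a bounded $\mathbb G$-stopping time $\sigma$ and $n\ge1$. Put $\delta=2^{-n}$, $N=n2^n$, $\sigma_k=\sigma+k\delta$, and
$$\Delta_k:=F_{\sigma_{k+1}}-F_{\sigma_k},\qquad \ell_k:=\frac{M_{\sigma_{k+1}}}{M_{\sigma_k}},\qquad a_k:=\int_{(\sigma_k,\sigma_{k+1}]}\frac{M_{\sigma_{k+1}}}{M_s}\,dF_s .$$
Starting from $u_N\equiv0$, define random functions backward in $k$ by
$$\widetilde u_k(y):=\mathbb E_0\big[u_{k+1}(\ell_ky+a_k)-\Delta_k\mid\mathcal G_{\sigma_k}\big],\qquad u_k:=\mathcal T_\delta\widetilde u_k.\tag{3.3}$$
The expectation is taken with a regular conditional law of $(u_{k+1},\ell_k,a_k,\Delta_k)$ on the Polish space $C[0,\infty)\times\mathbb R^3$, so it is defined for all $y$ at once.

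We have $\Delta_k\ge0$ and $\mathbb E_0[\ell_k\mid\mathcal G_{\sigma_k}]=1$. Lemma 3.1(i)–(ii) and induction therefore give, almost surely,
$$\widetilde u_k,\,u_k\in\mathcal C_\delta,\qquad u_k\ge-S_{\sigma_k}.\tag{3.4}$$
Write $U^n_\sigma:=u_0$ and
$$\varepsilon_n(y):=\mathbb E_0[S_{\sigma+n}\mid\mathcal G_\sigma]+c\,\big\{|\mu|\,n2^{-n/2}+(y+2)2^{-n}\big\}.$$
The following estimate is proved in Appendix B.

**Lemma 3.3.** *Let $Y\ge0$ be integrable and $\mathcal F_\sigma$-measurable. Every stopping time $\tau\ge\sigma$ satisfies $\Gamma_\sigma(Y,\tau)\ge U_\sigma^n(Y)-\varepsilon_n(Y)$. Some bounded stopping time $\tau_n\ge\sigma$ satisfies $\Gamma_\sigma(Y,\tau_n)\le U^n_\sigma(Y)+\varepsilon_n(Y)$.*

**Proposition 3.1.** *Almost surely, $U_\sigma^n$ converges to a $\mathcal G_\sigma$-measurable random function $U_\sigma\ge-S_\sigma$, with $|U^n_\sigma-U_\sigma|\le\varepsilon_n$. The function $U_\sigma$ satisfies the hypotheses of Lemma 3.2. For $Y$, $\tau$ and $\tau_n$ as in Lemma 3.3,*
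$$\Gamma_\sigma(Y,\tau)\ge U_\sigma(Y),\qquad \Gamma_\sigma(Y,\tau_n)\to U_\sigma(Y)\ \text{ in }L^1(\mathbb P_0).\tag{3.5}$$
*Moreover, $U_\sigma(y)=(1-\pi)\bar U_\sigma(y/(1-\pi))$, where $\bar U_\sigma$ is the function obtained for $\pi=0$.*

*Proof.* Lemma 3.3 gives $|U_\sigma^n(y)-U_\sigma^{n'}(y)|\le\varepsilon_n(y)+\varepsilon_{n'}(y)$ for rational $y$, and hence for all $y$. Since $S_\infty=0$, we have $\varepsilon_n\to0$ locally uniformly a.s., and $\varepsilon_n(Y)\to0$ in $L^1$. This proves the convergence and (3.5). The hypotheses of Lemma 3.2 follow from (3.4), Lemma 3.1(iii) and bounded convergence. Finally, $\Delta_k$ and $a_k$ are proportional to $1-\pi$, so the scaling relation holds at every step of (3.3). ∎

In particular, $U_\sigma$ is continuously differentiable on $(0,\infty)$. Smooth fit thus holds at every bounded $\mathbb G$-stopping time.

## 4. The value function and the optimal detection rule

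The excess risk $e(\tau):=R(\tau)-V$ is nonnegative. Since $R(\tau)=\mathbb E_0C_\tau$, it satisfies
$$e(\tau\wedge\tau')+e(\tau\vee\tau')=e(\tau)+e(\tau').\tag{4.1}$$
Let $\rho:=\inf\{t:F_t>0\}$, which is finite.

**Lemma 4.1.** *An optimal rule exists, and every optimal rule $\tau$ satisfies $F_\tau>0$ a.s.*

*Proof.* Choose $\tau_k$ with $e(\tau_k)\le2^{-k}$. By (4.1), $e(\tau_j\wedge\cdots\wedge\tau_k)\le2^{1-j}$. The paths of $C$ are nonnegative, and they are lower semicontinuous on $[0,\infty]$ because $S$ is right-continuous and nonincreasing. Two applications of Fatou's lemma give $e(\liminf_k\tau_k)=0$.

Let $\tau$ be optimal and $E=\{F_\tau=0\}$. On $E$ we have $\tau\le\rho$, so $E\in\mathcal F_\rho$. Fix $0<\varepsilon<1/c$, and let $\tau'$ equal $\rho+\varepsilon$ on $E$ and $\tau$ elsewhere. The martingale $\Psi-F$ vanishes at $\rho$. Optional sampling on $E\cap\{\rho\le j\}$, with $j\to\infty$, gives $\mathbb E_0[1_E\Psi_{\rho+s}]=\mathbb E_0[1_EF_{\rho+s}]$. Therefore
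$$0\le R(\tau')-R(\tau)=\mathbb E_0\Big[1_E\Big(c\int_0^\varepsilon F_{\rho+s}\,ds-F_{\rho+\varepsilon}\Big)\Big]\le-(1-c\varepsilon)\,\mathbb E_0[1_EF_{\rho+\varepsilon}].$$
Since $F_{\rho+\varepsilon}>0$, the event $E$ is null. ∎

**Lemma 4.2.** *If $\tau$ is optimal and $\sigma$ is a bounded $\mathbb G$-stopping time, then*
$$\Gamma_\sigma(\Psi_\sigma,\tau\vee\sigma)=U_\sigma(\Psi_\sigma)\quad\text{on }\{\tau\ge\sigma\},\tag{4.2}$$
$$c\,d_\sigma(\tau\vee\sigma)=U_\sigma'(\Psi_\sigma)\quad\text{on }\{\tau\ge\sigma,\ F_\sigma>0\}.\tag{4.3}$$

*Proof.* On $\{\tau\ge\sigma\}$, replace $\tau$ by the rule $\tau_n$ of (3.5) with $Y=\Psi_\sigma$. This cannot decrease the risk. Letting $n\to\infty$ gives
$$\mathbb E_0\big[1_{\{\tau\ge\sigma\}}\{U_\sigma(\Psi_\sigma)-\Gamma_\sigma(\Psi_\sigma,\tau\vee\sigma)\}\big]\ge0.$$
The integrand is nonpositive by (3.5), so (4.2) follows.

On the event in (4.3), both coefficients of the affine function $y\mapsto\Gamma_\sigma(y,\tau\vee\sigma)$ in (2.3) are finite by (4.2). This function dominates $U_\sigma$ at all rational points, and hence everywhere. It touches $U_\sigma$ at $\Psi_\sigma>0$, where $U_\sigma$ is differentiable. The slopes must therefore agree. ∎

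We now define the threshold. For $t\ge0$ and $y>0$, let
$$U_{t+}(y):=\limsup_{s\downarrow t,\ s>t\text{ dyadic}}U_s(y),\qquad b_t:=\inf\{y>0:U_{t+}(y)=0\},\qquad B_t:=\frac{b_t}{b_t+S_t},$$
with $B_t:=1$ if $b_t=\infty$ or $S_t=0$. The process $B$ is $\mathbb G$-adapted. It does not depend on $\pi$, because both $b$ and $S$ are proportional to $1-\pi$. For $\pi>0$, write $\mathbb E_1:=\mathbb E[\,\cdot\mid\Theta=0]$.

**Theorem 4.1.** *The following hold for every shock model, every $c>0$ and every $\pi\in[0,1)$.*

*(i) There is exactly one Bayes rule $\tau^*$.*

*(ii) It is given by $\tau^*=\inf\{t\ge0:\Pi_t>0\text{ and }\Pi_t\ge B_t\}$.*

*(iii) The function $V$ has a locally Lipschitz derivative on $(0,1)$, and*
$$-\frac{\kappa}{\pi(1-\pi)^2}\le V''(\pi)\le0\quad\text{a.e.}\tag{4.4}$$

*(iv) If $\pi>0$, every rule $\tau$ with finite risk satisfies*
$$R(\tau)-V\ge\kappa\pi\Big[\chi\big(I\,\mathbb E_1(\tau^*-\tau)^+\big)+\chi\big(-I\,\mathbb E_1(\tau-\tau^*)^+\big)\Big].\tag{4.5}$$
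*In particular, if $R(\tau)\le V+\varepsilon$, then*
$$\mathbb E_1|\tau-\tau^*|\le2\sqrt{\frac{\varepsilon}{c\pi I}}+\frac{\varepsilon}{c\pi}.\tag{4.6}$$

*Proof.* (i) Existence is in Lemma 4.1. By (4.1), the minimum and maximum of two optimal rules are optimal. It therefore suffices to compare optimal rules $\tau\le\tau'$.

On the $\mathcal F_\sigma$-measurable event $\{\tau\ge\sigma,F_\sigma>0\}$, equation (4.3) gives $d_\sigma(\tau\vee\sigma)=d_\sigma(\tau'\vee\sigma)<\infty$. Since $\Lambda>0$, we have $\tau=\tau'$ there. Take $\sigma=j\wedge\inf\{t:F_t\ge1/j\}$ for $j\ge1$. By Lemma 4.1, the resulting events cover $\{\tau<\infty\}$. On $\{\tau=\infty\}$ the equality is automatic.

(ii) Each $U_s$ is concave and nondecreasing with values in $[-1,0]$. Hence
$$|U_s(y)-U_s(z)|\le|y-z|/\min(y,z),\qquad y,z>0.\tag{4.7}$$
It follows that $U_{t+}$ is continuous and nondecreasing, and it vanishes identically if $S_t=0$. So the condition in (ii) is equivalent to
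$$\Psi_t>0\quad\text{and}\quad U_{t+}(\Psi_t)=0.\tag{4.8}$$

We first show that (4.8) fails before $\tau^*$. Let $Z_t:=\mathbb E_0[C_{\tau^*}\mid\mathcal F_t]$, taken càdlàg. By (4.2), $Z_s=C_s+U_s(\Psi_s)$ for all dyadic $s\le\tau^*$. Right-continuity and (4.7) give, outside one null set,
$$Z_t=C_t+U_{t+}(\Psi_t)\qquad\text{whenever }t<\tau^*\text{ and }\Psi_t>0.$$
Put $\theta:=\tau^*\wedge\inf\{t:Z_t=C_t\}$. Then $Z_\theta=C_\theta$, so $R(\theta)=\mathbb E_0Z_\theta=V$. Part (i) gives $\theta=\tau^*$. Thus (4.8) holds at no $t<\tau^*$.

Next we show that (4.8) holds at $\tau^*$ when $\tau^*<\infty$. Let $\theta_j$ be the first multiple of $2^{-j}$ strictly greater than $\tau^*$, with $\theta_j=\infty$ if $\tau^*=\infty$. By (1.1), $R(\theta_j)\le V+c2^{-j}$. On each event $\{\theta_j=s\}$, continue with a rule from (3.5), choosing the $L^1$ errors to have arbitrarily small sum over $s$. This shows that
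$$V\le R(\theta_j)+\mathbb E_0[U_{\theta_j}(\Psi_{\theta_j});\tau^*<\infty].$$
Hence $\mathbb E_0[|U_{\theta_j}(\Psi_{\theta_j})|;\tau^*<\infty]\le c2^{-j}$, and $U_{\theta_j}(\Psi_{\theta_j})\to0$ a.s. on $\{\tau^*<\infty\}$. Lemma 4.1 gives $\Psi_{\tau^*}>0$ there. By (4.7) and right-continuity, $U_{\tau^*+}(\Psi_{\tau^*})=0$.

(iii) The function $\bar u:=\mathbb E_0\bar U_0$ satisfies the hypotheses of Lemma 3.2. Proposition 3.1 gives $V(\pi)=(1-\pi)[1+\bar u(\phi)]$ with $\phi=\pi/(1-\pi)$. Thus $V''(\pi)=\bar u''(\phi)/(1-\pi)^3$, and (3.1) gives (4.4).

(iv) Let $u:=\mathbb E_0U_0$, so that $V=1-\pi+u(\pi)$. By (2.1), $\mathbb E_1\tau=\mathbb E_0\int_0^\tau\Lambda_t\,dt$, and this is at most $R(\tau)/(c\pi)$. By (2.3) and (3.5), the affine function
$$l(y):=R(\tau)-(1-\pi)+c(y-\pi)\mathbb E_1\tau$$
dominates $u$. For $\tau=\tau^*$ it touches $u$ at $\pi$, so $u'(\pi)=c\,\mathbb E_1\tau^*$. Now (3.2) gives
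$$e(\tau)\ge\kappa\pi\,\chi\big(I\,\mathbb E_1(\tau^*-\tau)\big).$$
Apply this to $\tau\wedge\tau^*$ and to $\tau\vee\tau^*$, and add the results using (4.1). This proves (4.5).

Let $s:=I\,\mathbb E_1|\tau-\tau^*|$. For $x\ge0$ we have $\chi(x)\ge\chi(-x)\ge x^2/(2+x)$. By convexity, the bracket in (4.5) is at least $2\chi(-s/2)\ge s^2/(4+s)$. With $\eta=\varepsilon/(\kappa\pi)$, the inequality $s^2/(4+s)\le\eta$ implies $s\le2\sqrt\eta+\eta$, which is (4.6). ∎

Remark 6.2 shows that (4.4) and (4.5) are sharp. For $\pi>0$, inequality (4.6) turns any error bound on risks into an error bound on alarm times. It applies, for instance, to the rules $\tau_n$ of Lemma 3.3 with $\sigma=0$ and $Y=\pi$.

**Remark 4.1.** Uniqueness can fail if $S$ is allowed to depend on $X$. Take $M\equiv1$, $\pi>0$ and $c>I$, and let $dS_t=-c\Psi_t\,dt$ until the time $\zeta$ at which $S$ reaches zero. Before $\zeta$ we have $\Psi_t=\pi e^{ct}L_t$, so $\zeta<\infty$. The process $C$ is constant on $[0,\zeta]$ and increases afterward. Every stopping time $\tau\le\zeta$ is then optimal.

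## 5. Variational formulation

Let $\alpha_0:=\mathbb E_0S_\rho$, which equals $1-\pi$ when $\pi>0$. If $\alpha\ge\alpha_0$, the rule $\rho$ is feasible and has zero delay. For smaller $\alpha$, the multiplier argument of [13] requires a Bayes rule whose false alarm probability is exactly $\alpha$. Uniqueness supplies such a rule. Write $\tau_c$, $R_c$ and $V_c$ to show the dependence on $c$.

**Lemma 5.1.** *The function $c\mapsto\mathsf{FA}(\tau_c)$ is continuous on $(0,\infty)$. It tends to $0$ as $c\downarrow0$ and to $\alpha_0$ as $c\uparrow\infty$.*

*Proof.* For $c<c'$, identity (4.1) and the inequality $\mathsf D(\tau_c\wedge\tau_{c'})\le\mathsf D(\tau_{c'})$ give
$$R_c(\tau_c\vee\tau_{c'})+R_{c'}(\tau_c\wedge\tau_{c'})\le V_c+V_{c'}.$$
Both rules on the left are therefore optimal, and uniqueness gives $\tau_{c'}\le\tau_c$.

Let $c_j\to c>0$ monotonically. Then $\tau_{c_j}$ converges to a stopping time $\tau$. By (2.2) and Fatou's lemma,
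$$\mathsf{FA}(\tau)\le\liminf_j\mathsf{FA}(\tau_{c_j}),\qquad \mathsf D(\tau)\le\liminf_j\mathsf D(\tau_{c_j}).$$
The concave function $c\mapsto V_c$ is continuous, so $R_c(\tau)\le V_c$ and $\tau=\tau_c$. In addition,
$$\limsup_j\mathsf{FA}(\tau_{c_j})=\limsup_j\,[V_{c_j}-c_j\mathsf D(\tau_{c_j})]\le V_c-c\,\mathsf D(\tau_c)=\mathsf{FA}(\tau_c).$$
This proves continuity.

For each $t$, we have $\mathsf{FA}(\tau_c)\le V_c\le\mathbb E_0S_t+ct$, which gives the limit at zero. As $c\uparrow\infty$, the rules $\tau_c$ decrease to some $\tau$, and $\tau\ge\rho$ by Lemma 4.1. Since $\mathsf D(\tau)\le\mathsf D(\tau_c)\le1/c$, the delay of $\tau$ is zero. As $\Psi>0$ after $\rho$, this forces $\tau=\rho$. Right-continuity of $S$ now gives $\mathsf{FA}(\tau_c)\to\mathbb E_0S_\rho$. ∎

**Theorem 5.1.** *For every shock model and every $\alpha\in(0,\alpha_0)$, exactly one stopping time minimizes $\mathsf D(\tau)$ subject to $\mathsf{FA}(\tau)\le\alpha$. It is the threshold rule $\tau_c$ for some $c>0$, and its false alarm probability equals $\alpha$.*

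*Proof.* By Lemma 5.1, choose $c$ with $\mathsf{FA}(\tau_c)=\alpha$. If $\mathsf{FA}(\tau)\le\alpha$ and $\mathsf D(\tau)\le\mathsf D(\tau_c)$, then $R_c(\tau)\le V_c$. Hence $\tau=\tau_c$. ∎

**Remark 5.1.** Adding an independent random variable to $\mathcal G_0$ does not alter (3.3). The rules of Theorems 4.1 and 5.1 therefore remain the unique solutions when randomization is allowed.

## 6. Explicit solution for Poisson shocks

Let $M\equiv1$, and let $\mathbb G$ be generated by a Poisson point process $(T_n,p_n)$ with intensity $dt\,\nu(dp)$. We assume that $\nu$ has total mass $\lambda\in(0,\infty)$ and is carried by $[p_0,1]$ for some $p_0>0$. Take $\bar S$ as in Remark 2.1. The model of [12] is the case $\nu=\lambda\delta_p$. Put
$$r:=\int p\,\nu(dp),\qquad m:=\tfrac12+\sqrt{\tfrac14+\lambda/I},\qquad\gamma:=I(2m-1),$$
so that $Im(m-1)=\lambda$.

Under $\mathbb P_0$, the odds $\Phi:=\Psi/S$ satisfy $d\Phi=\mu\Phi\,dX$ between shocks. A shock of strength $p$ sends $(S,\Phi)$ to $((1-p)S,(\Phi+p)/(1-p))$, where $\Phi=\infty$ once $S=0$. Accordingly, define
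$$\mathcal Jf(x):=\int_{[p_0,1)}(1-p)f\Big(\frac{x+p}{1-p}\Big)\nu(dp),\qquad\mathcal Lf:=Ix^2f''-\lambda f+\mathcal Jf .$$
For $x,y>0$, let
$$k_0(x,y):=\frac{x^{1-m}y^{m-2}-x^my^{-m-1}}{\gamma}\,1_{\{x<y\}},\qquad\mathcal Kf(x):=\int_x^\infty k_0(x,z)f(z)\,dz,$$
and let $k_{n+1}(\cdot,y):=\mathcal{KJ}k_n(\cdot,y)$. If $f$ vanishes for $1+x\ge a$, then $\mathcal{KJ}f$ vanishes for $1+x\ge(1-p_0)a$. Consequently,
$$k_n(\cdot,y)\equiv0\quad\text{as soon as}\quad(1-p_0)^n(1+y)\le1.\tag{6.1}$$
Define the continuous functions
$$w(x,y):=\sum_{n\ge0}(-1)^nk_n(x,y),\qquad h(y):=y^{m-2}-\int_0^yz^{m-2}\,[\mathcal Jw(\cdot,y)](z)\,dz.\tag{6.2}$$
By (6.1), both are *finite* sums of iterated integrals of elementary functions. They do not depend on $c$ or $\pi$. Near zero we have $h(y)=y^{m-2}$, which is integrable.

**Lemma 6.1.** *Let $f$ be continuous on $[0,A]$. Then $u(x):=\int_0^Aw(x,y)f(y)\,dy$ is the only function in $C^1(0,\infty)\cap C^2(0,A)$ that vanishes on $[A,\infty)$ and solves $\mathcal Lu=f$ on $(0,A)$. As $x\downarrow0$,*
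$$\gamma u(x)=x^{1-m}\int_0^Ah(y)f(y)\,dy+O(1),\qquad\gamma w(x,y)=x^{1-m}h(y)+O(1).\tag{6.3}$$

*Proof.* Extend $f$ by zero. The functions $x^m$ and $x^{1-m}$ solve $Ix^2u''=\lambda u$. By variation of constants, the problem is equivalent to $u=\mathcal K(f-\mathcal Ju)$. Since $\mathcal{KJ}$ shrinks supports as above, finitely many substitutions give the unique solution $\sum_n(-\mathcal{KJ})^n\mathcal Kf$. This is the stated function.

For bounded $g$ with bounded support, the formula for $k_0$ gives
$$\Big|\gamma\mathcal Kg(x)-x^{1-m}\int_0^\infty z^{m-2}g(z)\,dz\Big|\le\Big(\frac1{m-1}+\frac1m\Big)\sup|g|.$$
The functions $\mathcal Ju$ and $\mathcal Jw(\cdot,y)$ are bounded, because $\mathcal J$ only uses arguments larger than $p_0$. Apply the estimate to $u=\mathcal K(f-\mathcal Ju)$ and to $w(\cdot,y)=k_0(\cdot,y)-\mathcal{KJ}w(\cdot,y)$. Fubini's theorem then gives (6.3). ∎

**Lemma 6.2.** *We have $w\ge0$ and $h>0$. For each $c>0$, the equation*
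$$\int_0^A(r-cy)\,h(y)\,dy=0\tag{6.4}$$
*has exactly one positive root $A$, and $A>r/c$.*

*Proof.* The function $v:=w(\cdot,y)$ vanishes on $[y,\infty)$, solves $\mathcal Lv=0$ on $(0,y)$, and has $v'(y-)=-1/(Iy^2)$. Let $(x_0,y)$ be the largest interval ending at $y$ on which $v'<0$. On this interval $v>0$ and $\mathcal Jv\le(\lambda-r)v$, so
$$Ix^2v''\ge rv>0.$$
Hence $v'\le v'(y-)<0$ there, which forces $x_0=0$. In particular $w\ge0$. The same inequality bounds $v''$ below by a positive multiple of $x^{-2}$ near zero, so $v(0+)=\infty$. By (6.3), $h(y)>0$.

For any $A>0$, the function $u(x):=(A-x)^+-IA^2w(x,A)$ is $C^1$, and
$$\mathcal Lu(x)=-\int\min\{A-x,\,p(1+A)\}\,\nu(dp),\qquad 0<x<A.$$
Apply Lemma 6.1 and compare the coefficients of $x^{1-m}$. This gives
$$IA^2h(A)=\int_0^Ah(x)\int\min\{A-x,\,p(1+A)\}\,\nu(dp)\,dx.$$
For $A\ge2$, the right side is at least $\frac12\lambda p_0A\int_0^1h$. Thus $yh(y)$ is bounded away from zero for large $y$. The left side of (6.4) therefore increases strictly from zero on $(0,r/c)$ and then decreases strictly to $-\infty$. ∎

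**Theorem 6.1.** *Let $A$ be the root of (6.4). For every $\pi\in[0,1)$, the unique Bayes rule is*
$$\tau^A:=\inf\{t\ge0:\Pi_t\ge A/(1+A)\}.$$
*If $0<\phi:=\pi/(1-\pi)<A$, then*
$$V(\pi)=(1-\pi)\Big[1+\int_\phi^Aw(\phi,y)(r-cy)\,dy\Big].\tag{6.5}$$
*Moreover, with $g_A(y):=w(\phi,A)h(y)/h(A)-w(\phi,y)$,*
$$\mathsf{FA}(\tau^A)=(1-\pi)\Big[1-r\int_0^Ag_A(y)\,dy\Big],\qquad\mathsf D(\tau^A)=(1-\pi)\int_0^Ay\,g_A(y)\,dy.\tag{6.6}$$

*Proof.* Let $u(x):=\int_0^Aw(x,y)(r-cy)\,dy$. By (6.3) and (6.4), $u$ is bounded. It is $C^1$ and piecewise $C^2$. The function $\mathcal Lu(x)+cx-r$ vanishes on $(0,A)$ and equals $cx-r>0$ on $(A,\infty)$.

Suppose that $\pi>0$, and put $H_t:=C_t+S_tu(\Phi_t)$, where the last term is zero when $S_t=0$. By Itô's formula, $H$ is a local martingale plus an absolutely continuous process. The derivative of the latter is $S(\mathcal Lu(\Phi)+c\Phi-r)$ while $S>0$, and $c\Psi$ afterward. The process $H_t-c\int_0^t\Psi_s\,ds$ is bounded and tends to zero. Localization, followed by bounded and monotone convergence, gives
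$$H_0\le\mathbb E_0H_\tau\quad\text{for every }\tau,\qquad\text{with equality if }\tau\le\tau^A.\tag{6.7}$$

We claim that $u\le0$. On $[r/c,\infty)$ this follows from $w\ge0$. For a starting point $\phi<r/c$, use the equality in (6.7) at $\theta:=\inf\{t:\Phi_t\ge r/c\}$. Since $\mathbb E_0[S_0-S_\theta]=r\,\mathbb E_0\int_0^\theta S_t\,dt$, we get
$$S_0u(\phi)=\mathbb E_0[S_\theta u(\Phi_\theta)]+\mathbb E_0\int_0^\theta S_t(c\Phi_t-r)\,dt\le0 .$$

It follows that $R(\tau)\ge\mathbb E_0H_\tau\ge H_0=R(\tau^A)$ for every $\tau$. This proves optimality and (6.5). If $\pi=0$, Lemma 4.1 shows that the optimal rule waits until $T_1$, and the same verification applies from $T_1$ onward. Uniqueness is Theorem 4.1(i).

It remains to prove (6.6). The implicit function theorem applied to (6.4) shows that $A(c)$ is $C^1$, with
$$(r-cA)h(A)A'(c)=\int_0^Ayh(y)\,dy.$$
So (6.5) is differentiable in $c$, with derivative $(1-\pi)\int_0^Ayg_A(y)\,dy$. The affine function $c'\mapsto R_{c'}(\tau^A)$ dominates $V_{c'}$ and touches it at $c$. Its slope $\mathsf D(\tau^A)$ therefore equals this derivative. The formula for $\mathsf{FA}=V-c\,\mathsf D$ now follows from (6.4) and (6.5). ∎

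For $\pi=0$, conditioning on the first shock shows that the risk, the false alarm probability and the delay are the averages of their values at $\pi=p$ under $\nu(dp)/\lambda$. All three values are taken to be zero at $p=1$.

**Remark 6.1.** Every $A>0$ solves (6.4) for some $c$, so (6.6) holds for every threshold $A>\phi$. For $\pi>0$, the variational formulation thus reduces to the single explicit equation $\mathsf{FA}(\tau^A)=\alpha$.

In the model of [12], $h(y)=y^{m-2}$ for $y\le p/(1-p)$. Hence, whenever $c\ge(1-p)Im^2$, the optimal posterior threshold is exactly
$$\frac{A}{1+A}=\frac{m\lambda p}{(m-1)c+m\lambda p}.$$
This expression appears as a lower bound in [12], Remark 3.3.

**Remark 6.2 (Sharpness).** Take $\nu=\lambda\delta_1$. Then $h(y)=y^{m-2}$ and $A=m^2/\kappa$. The equation $\mathcal Lu=r-cx$ gives $u''(A-)=-\kappa/(mA)$. Since $m\to1$ as $\lambda\downarrow0$, the constant in (4.4) cannot be reduced.

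For the rule $\tau^a$ with odds threshold $a>\phi>0$, the Laplace transform of the Brownian passage time gives
$$\mathbb E_1\tau^a=\frac{1-(\phi/a)^{m-1}}{\lambda},\qquad R(\tau^a)=(1-\pi)(\phi/a)^m+c\pi\,\mathbb E_1\tau^a .$$
Fix $\phi<\min(a,1/\kappa)$ and let $\lambda\downarrow0$. Then
$$I\,\mathbb E_1(\tau^*-\tau^a)\to-\log(\kappa a),\qquad R(\tau^a)-V\to\kappa\pi\,\chi(-\log(\kappa a)).$$
The rules $\tau^a$ and $\tau^*$ are ordered, so both sides of (4.5) have the same limit. Thus (4.5) is asymptotically attained, both by rules that stop too early and by rules that stop too late.

## Appendix A. On the reference measure

Given $\mathcal F_\infty$, the variable $\Theta$ has distribution function $F$ under $\mathbb P_0$. For $E\in\mathcal F_t$, formula (2.1) therefore gives
$$\mathbb P(E\cap\{\Theta>t\})=\mathbb E_0[1_ES_t],\qquad\mathbb P(E\cap\{\Theta\le t\})=\mathbb E_0[1_E\Psi_t].$$
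These identities give the formula for $\Pi$. The first gives $\mathsf{FA}(\tau)=\mathbb E_0S_\tau$ for countably valued $\tau$, and approximation from above extends this to all $\tau$. Integrating the second over $t$, with $E=\{\tau>t\}$, gives the formula for $\mathsf D(\tau)$.

By independence, every $\mathbb G$-martingale is an $\mathbb F$-martingale, and so is $\Lambda$. Also, $X$ remains a Wiener process when $\mathcal G_\infty$ is added to $\mathcal F_0$. For a bounded $\mathbb G$-stopping time $\sigma$, optional sampling and the strong Markov property then give the following facts.

**(A1)** $\mathbb E_0[\eta\mid\mathcal F_\sigma]=\mathbb E_0[\eta\mid\mathcal G_\sigma]$ for every integrable $\mathcal G_\infty$-measurable $\eta$.

**(A2)** $X_{\sigma+\cdot}-X_\sigma$ is a Wiener process independent of $\mathcal F_\sigma\vee\mathcal G_\infty$.

The expected integral of a nonnegative process against an adapted increasing process is unchanged when the integrand is replaced by its optional projection ([4], Chapter VI). For bounded $\mathbb F$-stopping times $\theta\le\theta'$, the optional projection of $s\mapsto\Lambda_{\theta'}/\Lambda_s$ equals one on $[0,\theta']$. Hence
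$$\mathbb E_0\Big[\int_{(\theta,\theta']}\frac{\Lambda_{\theta'}}{\Lambda_s}\,dF_s\,\Big|\,\mathcal F_\theta\Big]=\mathbb E_0[F_{\theta'}-F_\theta\mid\mathcal F_\theta].\tag{A3}$$
The same identity holds with $M$ in place of $\Lambda$. It follows from (A3) that $\Psi^{\sigma,Y}-F$ is a martingale after $\sigma$.

## Appendix B. Proof of Lemma 3.3

Write $\Psi$ for $\Psi^{\sigma,Y}$, and define
$$Y_0:=Y,\qquad Y_{k+1}:=\ell_kY_k\,L_{\sigma_{k+1}}/L_{\sigma_k}+a_k .$$
For a stopping time $K\le N$ of the filtration $(\mathcal F_{\sigma_k})_k$, let
$$\widehat\Gamma(K):=\mathbb E_0\Big[\sum_{k<K}(c\delta Y_k-\Delta_k)\,\Big|\,\mathcal F_\sigma\Big].$$
By (A1) and (A2),
$$\mathbb E_0[u_{k+1}(Y_{k+1})-\Delta_k\mid\mathcal F_{\sigma_k}]=Q_\delta\widetilde u_k(Y_k).$$
Thus (3.3) is the backward induction for this discrete problem. We have $\widehat\Gamma(K)\ge U_\sigma^n(Y)$, with equality at $K^*:=\min\{k:u_k(Y_k)=0\}$.

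Solving the recursion for $Y_k$ gives
$$\Psi_{\sigma_k}-Y_k=\sum_{j<k}\int_{(\sigma_j,\sigma_{j+1}]}\frac{M_{\sigma_k}}{M_s}\,\frac{L_{\sigma_k}}{L_{\sigma_{j+1}}}\Big(\frac{L_{\sigma_{j+1}}}{L_s}-1\Big)\,dF_s .$$
Pinsker's inequality gives $\mathbb E_0|L_t-1|\le|\mu|\sqrt t$. Condition first on $\mathcal F_\sigma\vee\mathcal G_\infty$ and use (A2). Then use (A3) with $M$. The result is
$$\mathbb E_0\big[|\Psi_{\sigma_k}-Y_k|\mid\mathcal F_\sigma\big]\le|\mu|\sqrt\delta .$$
Since $\Psi-F$ is a martingale, we also have
$$0\le\mathbb E_0\Big[\int_{\sigma_k}^{\sigma_{k+1}}\Psi_t\,dt-\delta\Psi_{\sigma_k}\,\Big|\,\mathcal F_{\sigma_k}\Big]\le\delta\,\mathbb E_0[\Delta_k\mid\mathcal F_{\sigma_k}].$$
Now $\{k<K\}\in\mathcal F_{\sigma_k}$, $N\delta=n$ and $\sum_k\Delta_k\le1$. Summing over $k$ therefore gives
$$|\Gamma_\sigma(Y,\sigma_K)-\widehat\Gamma(K)|\le c\,(n|\mu|\sqrt\delta+\delta).\tag{B.1}$$
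The choice $\tau_n:=\sigma_{K^*}$ proves the second assertion of the lemma.

For the first assertion, take any $\tau\ge\sigma$. Put $\tau':=\tau\wedge(\sigma+n)$ and $K:=\min\{k:\sigma_k\ge\tau'\}$. Then $S_{\sigma_K}\le S_\tau+S_{\sigma+n}$ and $\sigma_K\le\tau'+\delta$. Optional sampling gives $\mathbb E_0[\Psi_{\tau'+s}\mid\mathcal F_\sigma]\le Y+1$ for $s\ge0$. Hence
$$\Gamma_\sigma(Y,\sigma_K)\le\Gamma_\sigma(Y,\tau)+\mathbb E_0[S_{\sigma+n}\mid\mathcal G_\sigma]+c\delta(Y+1).$$
Combining this with (B.1) and $\widehat\Gamma(K)\ge U_\sigma^n(Y)$ completes the proof. ∎
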